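# Linear team estimators under Gaussian noise: a converse to Radner's theorem and the price of linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several agents with different Gaussian measurements each produce a scalar estimate, and the team pays a loss that depends on a weighted vector of their errors. For a quadratic loss, linear estimates are optimal. We determine when else this happens. Among convex coercive losses with finite expectation under every Gaussian law, affine estimates are optimal for every Gaussian information structure if and only if the loss is a direct sum of blocks of four kinds: one-dimensional losses, quadratics, exponential networks, and balanced absolute-error networks, possibly smoothed. We then measure the error by its $L^p$ norm in an arbitrary finite-dimensional normed space. For $1\le p<\infty$, the worst ratio of the best affine error to the optimal error, over Gaussian teams of any size, equals the $K$-convexity constant of the space up to factors depending only on $p$. It is therefore $O(\log d)$ in dimension $d$, and this order is attained. For $p<1$ and $d\ge2$, the ratio is unbounded for every norm. The classification and the upper bounds carry over to finite-horizon filtering with delayed sharing over a strongly connected graph.

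## I. Introduction

A single observer of a Gaussian system need not think hard about the loss function, because the conditional mean is optimal for every even convex loss [2]. A team does not have this freedom. Afshari and Mahajan [1] showed that minimum team mean-squared error (MTMSE) estimates depend on the matrix that couples the errors of the agents. Their estimates are still linear, by Radner's theorem [3]. However, specifications for platoons and formations often concern absolute spacing errors, asymmetric penalties, or the largest error in the fleet. For such losses, linearity itself is in doubt.

To see how delicate the matter is, take the opening example of [1] and replace squares by absolute values. Agent $i\in\{1,2\}$ observes $y_i=x+v_i$, where $x\sim\mathcal N(0,1)$ and $v_i\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$. With $e_i=x-\hat z_i$, the loss is
$$|e_1|+|e_2|+\lambda\Bigl|\frac{e_1+e_2}{2}\Bigr|,\qquad\lambda>0 .$$
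Suppose $\hat z_i=F_iy_i+f_i$. Given $y_1$, the variables $e_1$ and $e_1+e_2$ are Gaussian with positive variances. Let $\alpha$ and $\alpha'$ be their conditional means divided by their conditional standard deviations. Both are affine in $y_1$. Write $\Psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. Optimality for agent 1 requires
$$\Psi(\alpha)+\tfrac\lambda2\Psi(\alpha')=0 .$$

If $\lambda=2$, this is the linear equation $\alpha+\alpha'=0$, and we will see that an affine strategy is optimal.

If $\lambda\ne2$, the equation forces one of $\alpha,\alpha'$ to be bounded, and then both are constant. Hence $e_1$ and $e_2$ are uncorrelated with $y_1$, and likewise with $y_2$. This requires both $F_2=1$ and $F_2=1/(1+\sigma^2)$, so no affine strategy is optimal.

The example leads to two questions: *for which losses are affine team estimates always optimal, and how much can be lost by using them otherwise?* Sec. II answers the first for convex losses under a growth condition, and the second for all powers of norms. Sec. III treats filtering, Sec. IV gives examples, and Sec. V discusses the scope of the results.

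### A. Literature overview

Affine optimality in static Gaussian teams is classical for quadratic costs [3] and exponential-of-quadratic costs [4], [5]. Gattami [6] extended the quadratic result to convex quadratic constraints.

Two of our four families have relatives in other fields. Efficient risk sharing under exponential utility is linear [7], and Ambrus, Gao and Milán [8] proved this for Gaussian networks with local information. Our exponential networks are essentially their model, and we do not claim that family as new. The mechanism behind absolute-error networks resembles the equal-fractile allocation of Eppen and Schrage [9], which concerns one decision maker. All these results are sufficient conditions. We know of no earlier classification of the losses.

Converse results for one estimator fix the loss and characterize the distributions for which the optimal estimate is linear [10], [11]. Near-optimality of linear rules has been studied for quadratic teams with high-dimensional log-concave noise [12], and for centralized minimax recovery [13].

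The $K$-convexity constant comes from Banach space theory. We use the theorems of Pisier [14], [15] and Bourgain [16] on its size; see also [17], [18]. Linearizing a function by Gaussian projection is standard in that theory [19], and it gives our upper bound at $p=2$ immediately. Our argument at $p=1$ adapts the integration by parts behind the van Trees inequality [20]. Our example for $p<1$ is in the spirit of Alberti's theorem on gradients [21].

### B. Contributions of the paper

Theorem 1 lists all convex coercive losses with finite Gaussian expectations for which affine scalar estimates are always optimal. The main work is necessity. Affine optimality forces the zero sets of certain solutions of the heat equation to be hyperplanes at every covariance, and we solve this overdetermined problem.

Theorem 2 identifies the worst-case price of linearity of each individual norm, up to factors depending on the moment $p$. The lower bound converts a function with a large Gaussian projection into a team problem. It uses many more agents than the dimension of the loss.

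Theorem 3 applies these results to the filter architecture of [1] over a finite horizon.

### C. Notation

The Euclidean norm is $|\cdot|$, and $\langle\Gamma,\Lambda\rangle=\operatorname{Tr}(\Gamma^\top\Lambda)$. For $\sigma\ge0$, let $|s|_\sigma=\mathbb E|s+\sigma\xi|$ with $\xi\sim\mathcal N(0,1)$. Thus $|s|_0=|s|$, and for $\sigma>0$ the derivative of $|s|_\sigma$ is $\Psi(s/\sigma)$.

For a normed space $X=(\mathbb R^d,\|\cdot\|)$, the dual norm is $\|\cdot\|_*$. For a random vector, $\|\zeta\|_p=(\mathbb E\|\zeta\|^p)^{1/p}$. The symbol $\omega$ denotes a standard Gaussian vector.

## II. Team estimation under a general loss

### A. Model and problem formulation

The state $x$ and the measurements $y_1,\dots,y_n$ are jointly Gaussian vectors with mean zero. Any common measurement is included in every $y_i$. Agent $i\in N=\{1,\dots,n\}$ produces a square-integrable scalar estimate $\hat z_i=g_i(y_i)$. A vector estimate is represented by several agents with the same measurement.

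The *weighted error* is
$$\zeta=W(Lx-\hat z)\in\mathbb R^d,$$
where $W=[b_1\ \cdots\ b_n]$ has rank $d$ and nonzero columns. We write $\partial_i$ for the derivative along $b_i$.

**Problem 1.** Given a loss $c:\mathbb R^d\to\mathbb R$, choose $(g_1,\dots,g_n)$ to minimize $\mathbb E\,c(\zeta)$.

The MTMSE problem of [1] is the case $c(u)=|u|^2$, with weight matrix $S=W^\top W$. Our assumptions for the classification are:

- **(A1)** $c$ is convex and $c(u)\to\infty$ as $|u|\to\infty$.
- **(A2)** For every $\varepsilon>0$, $|c(u)|\le M_\varepsilon e^{\varepsilon|u|^2}$ for some $M_\varepsilon$.

Under (A1), assumption (A2) says that $c$ has finite expectation under every Gaussian law. No smoothness or symmetry is assumed.

Call $(c,W)$ *affinely solvable* if, for every $L$ and every Gaussian law of $(x,y_1,\dots,y_n)$, the infimum in Problem 1 equals the infimum over affine strategies.

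### B. The losses for which affine estimates are optimal

An affine function $a$ *involves* agent $i$ if $\partial_ia\neq0$. The pair $(c,W)$ is a *direct sum of blocks* if $N$ has a partition into sets $B$ such that
$$\mathbb R^d=\bigoplus_BV_B,\qquad V_B=\operatorname{span}\{b_i:i\in B\},\qquad c\Bigl(\sum_Bu_B\Bigr)=\sum_Bc_B(u_B)\quad(u_B\in V_B).$$

**Theorem 1.** *Under (A1) and (A2), $(c,W)$ is affinely solvable if and only if it is a direct sum of blocks, each of one of the following types. Here $\ell,a_1,a_2,\dots$ are finitely many affine functions on $V_B$.*

- **(T1)** *One-dimensional: $\dim V_B=1$.*
- **(T2)** *Quadratic: $c_B$ is a polynomial of degree two.*
- **(T3)** *Exponential network: $c_B=\ell+\sum_ke^{a_k}$, and each agent of $B$ is involved in at most two of $\ell,a_1,a_2,\dots$.*
- **(T4)** *Balanced absolute-error network: $c_B=\ell+\sum_k|a_k|_{\sigma_k}$ with $\sigma_k\ge0$. Each agent $i\in B$ is involved in one or two of the $a_k$. If it is involved in two, say $a_k$ and $a_l$, then $|\partial_ia_k|=|\partial_ia_l|$ and $\partial_i\ell=0$.*

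The proof is in Appendices A and B.

**Remark 1.** In (T3) and (T4), regard the terms as vertices and the agents as edges. In (T4), an agent that joins two vertices moves error between them at equal rates. The introductory example is a path with three vertices, and it is balanced exactly when $\lambda=2$.

### C. The price of linearity

Fix $X=(\mathbb R^d,\|\cdot\|)$ and $0<p<\infty$. The *price of linearity* $\Pi_p(X)$ is the least constant, possibly infinite, such that
$$\inf_{\text{affine strategies}}\|\zeta\|_p\le\Pi_p(X)\inf_{\text{all strategies}}\|\zeta\|_p$$
for all $n$, $W$, $L$ and all Gaussian laws.

For a square-integrable $f:\mathbb R^m\to X$, put $\Lambda_f=\mathbb E[f(\omega)\omega^\top]$. The Gaussian *$K$-convexity constant* $K(X)$ is the least $K$ such that
$$\|\Lambda_f\omega\|_2\le K\|f(\omega)\|_2\qquad\text{for all }m\text{ and }f .$$

**Theorem 2.** *Let $X$ be a normed space of finite dimension $d$.*

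1. *Every instance of Problem 1 has a linear strategy whose error satisfies $\|\zeta^{\mathrm{lin}}\|_2\le2K(X)\|\zeta\|_1$ for the error $\zeta$ of every strategy.*
2. *For $1\le p<\infty$, there are constants $c_p,C_p>0$, depending only on $p$, such that*
$$c_pK(X)\le\Pi_p(X)\le C_pK(X).$$
*For $p\le2$, one may take $C_p=2$.*
3. *If $0<p<1$ and $d\ge2$, then $\Pi_p(X)=\infty$.*

The proof is in Appendix C.

The Gaussian and Rademacher $K$-convexity constants agree up to a universal factor, and the following facts are known [14]–[19].

- Always $K(X)\le C\log(d+1)$, and there are spaces that attain this order.
- Both $K(\ell_1^d)$ and $K(\ell_\infty^d)$ have order $\sqrt{\log d}$.
- A family of spaces has bounded $K$ if and only if, for some $k$, no member contains a subspace $2$-isomorphic to $\ell_1^k$. This holds for $\{\ell_q^d\}_{d\ge1}$ when $1<q<\infty$.

**Corollary 1.** *Fix $1\le p<\infty$. The largest price of linearity in dimension $d$ is $\Theta(\log d)$. For $\ell_1^d$ and $\ell_\infty^d$, the price is $\Theta(\sqrt{\log d})$. A family of norms has bounded price if and only if, for some $k$, no member contains a subspace $2$-isomorphic to $\ell_1^k$.*

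**Remark 2.** Euclidean spaces have $K=1$. Thus the root-mean-square error of the MTMSE estimate is at most twice the smallest value of $\mathbb E|\zeta|$ attainable by any strategy, whatever the number of agents.

## III. Team filtering under a general loss

### A. Model and problem formulation

We use the observation model of [1]:
$$x(t+1)=Ax(t)+w(t),\qquad y_i(t)=C_ix(t)+v_i(t).$$
The initial state and the noises are independent, centered and Gaussian, and the measurement noises have positive definite covariances. Measurements are forwarded over a strongly connected graph with positive integer delays and weighted diameter $\tau^*$.

At time $t$, every agent knows $I^{\mathrm{com}}(t)=y(1{:}t-\tau^*)$. The rest of the information of agent $i$ is $I_i^{\mathrm{loc}}(t)$. Define
$$\hat x^{\mathrm{com}}(t)=\mathbb E[x(t)\mid I^{\mathrm{com}}(t)],\qquad\tilde I_i(t)=I_i^{\mathrm{loc}}(t)-\mathbb E[I_i^{\mathrm{loc}}(t)\mid I^{\mathrm{com}}(t)],$$
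and let $\hat\Theta_i(t)=\operatorname{cov}(x(t),\tilde I_i(t))$ and $\hat\Sigma_{ij}(t)=\operatorname{cov}(\tilde I_i(t),\tilde I_j(t))$. All of these are obtained from one delayed Kalman filter [1].

**Problem 2.** Minimize $\sum_{t=1}^T\mathbb E\,c(\zeta(t))$, where $\zeta(t)=W(Lx(t)-\hat z(t))$.

### B. Main result for Problem 2

Let $L_i$ be row $i$ of $L$.

**Theorem 3.** *Assume (A1) and (A2).*

1. *Problem 2 has a best affine filter of the form*
$$\hat z_i(t)=L_i\hat x^{\mathrm{com}}(t)+F_i(t)\tilde I_i(t)+f_i(t).\tag{1}$$
*If its error $\zeta(t)$ has nonsingular covariance, then*
$$\sum_jS_{ij}(t)\bigl[F_j(t)\hat\Sigma_{ji}(t)-L_j\hat\Theta_i(t)\bigr]=0,\qquad i\in N,\tag{2}$$
*where $S(t)=W^\top H(t)W$ and $H(t)$ is the Hessian of $u\mapsto\mathbb E\,c(u+\zeta(t))$ at $0$.*
2. *This filter is optimal among all filters, for every system, graph and horizon, if and only if $(c,W)$ is in the list of Theorem 1.*
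3. *If $c=\|\cdot\|^p$ with $p\ge1$, its cost is at most $(C_pK(X))^p$ times the optimal cost, for every graph and horizon.*

*Proof.* Estimates affect neither the state nor the measurements, so each time step is an instance of Problem 1. A best affine strategy exists by Appendix A-B.

Any affine strategy equals (1) plus linear functions of $I^{\mathrm{com}}(t)$. These extra terms are centered and independent of $(x(t)-\hat x^{\mathrm{com}}(t),\tilde I_1(t),\dots,\tilde I_n(t))$. By Jensen's inequality, deleting them does not increase the cost. Stationarity in $F_i(t)$ and Gaussian integration by parts give $b_i^\top H(t)\operatorname{cov}(\zeta(t),\tilde I_i(t))=0$, which is (2).

Part 3 and sufficiency in part 2 follow by summing Theorems 2 and 1 over time. The necessity proof of Theorem 1 uses only the test problems in Lemma 2, and these are instances of Problem 2 with $T=1$. ∎

Equation (2) is the MTMSE gain equation of [1], with a weight matrix selected by the loss.

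## IV. Some illustrative examples

In both examples, $e_i=L_ix-\hat z_i$ is the error of vehicle $i$.

### A. A UAV formation

Penalize the individual errors and the error of the centroid:
$$\sum_i|e_i|+\lambda\Bigl|\frac1n\sum_ie_i\Bigr|,\qquad n\ge2,\quad\lambda>0 .$$
This loss is a single block. It is piecewise affine, so only (T4) can apply, and the terms are determined by its kinks. Each agent is involved in two terms, with slopes $1$ and $\lambda/n$. The loss is therefore affinely solvable exactly when $\lambda=n$.

For the loss $\max_i|e_i|$, the filter (1) is within a factor $O(\sqrt{\log n})$ of the optimum.

### B. A vehicular platoon

Put $e_0=e_{n+1}=0$ and $\Delta_i=e_i-e_{i+1}$. The total absolute spacing error $\sum_{i=0}^n|\Delta_i|$ is of type (T4), so (1) is exactly optimal. In contrast,
$$\sum_{i=1}^n|e_i|+\lambda\sum_{i=1}^{n-1}|\Delta_i|$$
is not affinely solvable for any $\lambda>0$ when $n\ge3$, because an interior vehicle is involved in three kinks.

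The asymmetric loss $\sum_{i=0}^ne^{\theta\Delta_i}$, with $\theta\neq0$, is of type (T3). Stationarity in the offsets makes $\mathbb Ee^{\theta\Delta_i}$ the same for all $i$. The expected Hessian is therefore a multiple of the Hessian of $\sum_i\Delta_i^2$. Since this loss is smooth, (2) holds without the nonsingularity assumption. Thus the optimal gains are the MTMSE gains for $\sum_i\Delta_i^2$, and the offsets are fixed by
$$\mathbb E\Delta_i=\frac\theta2\Bigl(\frac1{n+1}\sum_{j=0}^n\operatorname{var}\Delta_j-\operatorname{var}\Delta_i\Bigr).$$

## V. Discussion of the results

### A. Implementation

The online computation in (1) is that of [1], plus an offset. The parameters at each time solve a finite-dimensional convex program. For $c=\sum_k|a_k|$ with linear $a_k$, the offsets can be taken to be zero. The objective is then $\sqrt{2/\pi}\sum_k(\operatorname{var}a_k(\zeta))^{1/2}$, which gives a second-order cone program.

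### B. Connection to decentralized stochastic control

A finite-horizon partially nested linear Gaussian system reduces to a static team by a transformation that does not depend on the cost [22]. The proof of Theorem 2(1) uses only that $\zeta$ is linear in the noise and the decisions. It therefore also bounds the suboptimality of linear controllers in such a system, when the cost is a norm of a linear function of the trajectory.

### C. Scope of the assumptions

Necessity in Theorem 1 allows every scalar estimate to have its own information. If some estimates always share information, more losses can qualify. The lower bounds in Theorem 2 allow $n$ to be much larger than $d$, and we do not claim them for square $W$.

Assumption (A2) excludes the exponential-of-quadratic loss of [4], [5]. We have not classified losses of that growth for a fixed $W$. The following converse applies when $W$ is allowed to vary.

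**Proposition 1.** *Let $d\ge2$, and let $c$ satisfy (A1) and $|c(u)|\le Me^{M|u|^2}$ for some $M$. Suppose that, for every $W$, affine strategies achieve the infimum in every Gaussian problem in which one of them has finite cost. Then $c$ is either quadratic or a constant plus the exponential of a quadratic.*

*Proof.* We use the notation of Appendix A. Lemmas 2 and 3(i) remain valid for small $\Sigma$, now for every direction $b$. By Lemma 2, $\nabla G(m+u)$ is parallel to $Hu$. Ellipsoids are connected, so $G(m+u)=f(u^\top Hu)$ for some $f$.

On the hyperplane $b^\top Hu=0$ we have $\partial_b^2G=2f'(u^\top Hu)\,b^\top Hb$. Lemma 3(i) then gives $f'(s)=\alpha e^{\gamma s}$, and coercivity gives $\gamma\ge0$. Each such $G$ is the Gaussian smoothing of a loss of the stated form, and smoothing is injective. ∎

## VI. Conclusion

For convex coercive losses with finite Gaussian expectations, affine optimality of scalar team estimates in all Gaussian problems occurs in exactly four families and their direct sums. For $L^p$ errors with $p\ge1$, the worst-case cost of linearity is governed by one geometric constant of the norm and is at most logarithmic in its dimension. Two problems remain open: the classification for fixed $W$ without (A2), and the sharp price of linearity for square $W$.

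## Appendix A. Proof of Theorem 1

### A. A preliminary result

Define the smoothed loss and its derivatives by
$$G(u,\Sigma)=\mathbb E\,c(u+\Sigma^{1/2}\omega),\qquad G_i=\partial_iG .$$
The function $G(\cdot,\Sigma)$ is convex, and it is coercive because $G\ge c$. For $\Sigma>0$, $G$ is analytic in $(u,\Sigma)$. Its derivative in $\Sigma$ along a symmetric matrix $E$ is
$$\partial_EG=\tfrac12\operatorname{Tr}(E\,\nabla^2G).\tag{3}$$
By uniqueness of Laplace transforms, $G(\cdot,\Sigma)$ determines $c$.

The Hessian $\nabla^2G$ is positive definite for $\Sigma>0$. Otherwise the nonnegative measure $\partial_v^2c$ would vanish for some $v\ne0$, contradicting coercivity. Hence the minimizer $m(\Sigma)$ of $G(\cdot,\Sigma)$ and the Hessian $H(\Sigma)$ at that point are analytic in $\Sigma$. Put $H_{ij}=b_i^\top Hb_j$.

**Lemma 1.** *Fix $\Sigma>0$. Suppose a derivative of $G(\cdot,\Sigma)$ equals a finite sum $\sum_kp_ke^{Q_k}$. Here the $p_k$ are nonzero polynomials, and the $Q_k$ are complex polynomials of degree at most two with distinct Hessians $M_k$. Then*
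$$\operatorname{Re}\,(u+\mathrm iv)^\top M_k(u+\mathrm iv)\le v^\top\Sigma^{-1}v\qquad(u,v\in\mathbb R^d).$$

*Proof.* Shifting the argument of the Gaussian density by $\mathrm iv$ multiplies its modulus by $e^{v^\top\Sigma^{-1}v/2}$. By (A2) and Cauchy's estimates, each derivative of $G$ is entire and bounded by
$$M'_\varepsilon\exp\bigl(\varepsilon|u|^2+\varepsilon|v|^2+\tfrac12v^\top\Sigma^{-1}v\bigr).$$
For generic $z=u+\mathrm iv$, the numbers $\operatorname{Re}z^\top M_kz$ are distinct. Along $\tau z$ with $\tau\to\infty$, the term with the largest of them dominates. This proves the inequality for generic $z$, and continuity gives the rest. ∎

### B. Sufficiency

The errors of affine strategies form a finite-dimensional affine space of Gaussian vectors. On this space, $\mathbb E\,c(\zeta)$ is continuous and coercive, so a best affine strategy exists. A direct sum splits into separate problems, so we consider one block.

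For (T1), write $\zeta=\xi-\sum_i\beta_i\hat z_i$ with $\xi$ scalar and $\beta_i\ne0$. The residual $\tilde\xi=\xi-\mathbb E[\xi\mid y_1,\dots,y_n]$ is independent of the measurements. Hence every strategy costs at least $\min_s\mathbb E\,c(\tilde\xi+s)$. An affine strategy attains this value, because the conditional mean is a sum of linear functions of the $y_i$.

For (T2)–(T4), we may assume that $c$ is smooth, since $|\cdot|_\sigma\to|\cdot|$ uniformly as $\sigma\to0$. For every $\Sigma\ge0$, the function $G_i(\cdot,\Sigma)$ takes both signs, by coercivity. It also has one of the forms
$$a,\qquad\alpha e^{a}+\alpha'e^{a'},\qquad\alpha\Psi(a)+\alpha',\qquad\alpha[\Psi(a)-\Psi(a')],$$
with $a,a'$ affine. In each case, $G_i(\cdot,\Sigma)$ has the same sign as some affine function.

Let $\zeta$ be the error of a best affine strategy. Then
$$\mathbb E[\partial_ic(\zeta)\mid y_i]=G_i\bigl(\mathbb E[\zeta\mid y_i],\operatorname{var}(\zeta\mid y_i)\bigr)$$
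has the same sign as an affine function $\varphi(y_i)$. Stationarity in the direction $\varphi$ gives $\mathbb E[\varphi(y_i)\partial_ic(\zeta)]=0$. So the conditional expectation vanishes almost surely.

For any other strategy $\hat z'$, convexity gives
$$c(\zeta')\ge c(\zeta)-\sum_i\partial_ic(\zeta)(\hat z_i'-\hat z_i).$$
Each term of the sum is integrable and has mean zero. Hence the affine strategy is optimal. ∎

### C. Necessity: the zero sets are hyperplanes

Assume from now on that $(c,W)$ is affinely solvable and that $d\ge2$.

**Lemma 2.** *For every $\Sigma>0$ and every $i$, the zero set of $G_i(\cdot,\Sigma)$ is the hyperplane*
$$Z_i(\Sigma)=\{u:b_i^\top H(u-m)=0\}.$$

*Proof.* Take $x\sim\mathcal N(0,\Sigma)$ and $WL=I$. Let the rows of $C_i$ be the vectors $u^\top\Sigma^{-1}$, where $u$ runs over a basis of $\{u:u^\top Hb_i=0\}$. Let $y_i=C_ix+\varepsilon v_i$, with independent standard Gaussian noises $v_i$.

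A constant strategy produces $\zeta=m+x$. Since $\zeta$ has a density, the cost is differentiable there along affine or bounded perturbations. We have
$$\mathbb E\,\partial_ic(\zeta)=0,\qquad\mathbb E[\partial_ic(\zeta)\,u^\top\Sigma^{-1}x]=u^\top Hb_i .$$
So the constant strategy is stationary, hence optimal, among affine strategies. By hypothesis, it is optimal among all strategies.

Therefore $\mathbb E[\partial_ic(\zeta)\varphi(y_i)]=0$ for every bounded continuous $\varphi$. Letting $\varepsilon\to0$ gives $\mathbb E[\partial_ic(\zeta)\mid C_ix]=0$. If $u^\top Hb_i=0$, the likelihood ratio of $\mathcal N(u,\Sigma)$ to $\mathcal N(0,\Sigma)$ is a function of $C_ix$. Multiplying by it and taking expectations gives $G_i(m+u,\Sigma)=0$. There are no other zeros, because $\partial_iG_i>0$. ∎

Call a power series in variables $(s,v)$ *$s$-tame* if, for every $k$, its coefficient of $s^k$ is a polynomial in $v$ of degree at most $k$. Tameness is preserved by sums, products and composition with analytic functions. It is also preserved by linear changes of coordinates that keep $s$.

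**Lemma 3.** *Let $s$ be an affine function with zero set $Z_i$.*

*(i) On $Z_i$, $\log\partial_iG_i$ is a polynomial of degree at most two.*

*(ii) If $H_{ij}\ne0$, then near $m$ the function $\log|\partial_i\partial_jG|$ is a polynomial of degree at most two plus an $s$-tame series.*

*Proof.* Write $u=\tau b_i+v$, with $v$ in a fixed complement of $b_i$. Then $Z_i(\Sigma)=\{\tau=\chi(v,\Sigma)\}$, where $\chi$ is affine in $v$.

Differentiate the identity $G_i(\chi b_i+v,\Sigma)=0$ along $E=b_ia^\top+ab_i^\top$. By (3),
$$\partial_a\log\partial_iG_i=-\partial_E\chi\quad\text{on }Z_i .$$
The right side is affine in $v$. Taking $a$ tangent to $Z_i$ proves (i).

Next, move the covariance along $\Sigma+tb_ib_i^\top$ and put $s=\tau-\chi$. Write
$$G_i=se^{U},\qquad U=\sum_{k\ge0}U_k(v,t)s^k .$$
With primes for $s$-derivatives and dots for $t$-derivatives, (3) becomes
$$s\dot U-\dot\chi(1+sU')=U'+\tfrac12s(U''+U'^2).$$
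Thus $U_1=-\dot\chi$, and for $k\ge1$,
$$\tfrac12(k+1)(k+2)U_{k+1}=\dot U_{k-1}-k\dot\chi U_k-\tfrac12\sum_{l=1}^kl(k+1-l)U_lU_{k+1-l}.$$
Part (i) gives $\deg U_0\le2$ for all small $t$. By induction, $\deg U_k\le k$ for $k\ge1$.

It follows that $U-U_0$ and $s\,\partial_jU$ are $s$-tame. Since $\partial_jG_i=e^U(\partial_js+s\,\partial_jU)$ and $\partial_js$ is a nonzero constant, (ii) follows. ∎

**Lemma 4.** *If $H_{ij}(\Sigma)=0$ for all $\Sigma>0$, then $\partial_i\partial_jG\equiv0$.*

*Proof.* Put $\rho=\partial_i\partial_jG$. The vector $b_j$ is tangent to $Z_i$, and $b_i$ is tangent to $Z_j$. So $\rho$ vanishes on two distinct hyperplanes through $m$. Hence $\rho$ and $\nabla\rho$ vanish at $m(\Sigma)$ for every $\Sigma$.

Suppose all $u$-derivatives of $\rho$ of order at most $k+1$ vanish there for every $\Sigma$. For $|\alpha|=k$, differentiate $\partial^\alpha\rho(m(\Sigma),\Sigma)=0$ along $E$. By (3), $\operatorname{Tr}(E\nabla^2\partial^\alpha\rho)=0$ at $m$ for every $E$. So the derivatives of order $k+2$ vanish too. Induction and analyticity finish the proof. ∎

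The next lemma is the core of the argument. It is proved in Appendix B.

**Lemma 5.** *Fix $\Sigma>0$. If $b_i,b_j$ are linearly independent and $H_{ij}\neq0$, then $G_i$ has one of the following forms, with $a,a'$ affine:*

- *(a) $G_i$ is affine;*
- *(b) $G_i=e^a-e^{a'}$, where $\partial_ia\ge0\ge\partial_ia'$ and $a-a'$ is nonconstant;*
- *(c) $G_i=C[\Psi(a)-\Psi(a')]$ for a constant $C$.*

### D. Necessity: assembling the blocks

Join $i$ and $j$ if $H_{ij}(\cdot)\not\equiv0$, and take the connected components as blocks. The spaces $V_B$ are $H$-orthogonal, so they form a direct sum. By Lemma 4, $G$ separates over this sum. Letting $\Sigma\to0$ shows that $c$ separates too.

By analyticity, we can fix one $\Sigma$ at which $H_{ij}\ne0$ for every joined pair. Consider a block of dimension at least two, and restrict $c$, $G$ and the Gaussian law to it.

Agents with parallel columns have the same neighbors. So every agent of the block has a neighbor whose column is not parallel to its own, and Lemma 5 applies to every agent. A nonzero derivative $\partial_jG_i$ is constant in case (a), unbounded in case (b), and bounded but nonconstant in case (c). Since $\partial_jG_i=\partial_iG_j$, all agents of the block fall in the same case.

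*Case (a).* Here $G$ is quadratic, and hence so is $c$. This is (T2).

*Case (b).* The columns span the block, so $\nabla G=p_0+\sum_kp_ke^{a_k}$, where the vectors $p_k$, $k\ge1$, are nonzero and the gradients $\nabla a_k$ are distinct and nonzero. The functions $1,e^{a_1},e^{a_2},\dots$ are linearly independent. Symmetry of the Hessian therefore gives $p_k=\mu_k\nabla a_k$, and
$$G=\ell+\sum_k\mu_ke^{a_k}.$$
Comparison with (b) shows that each agent is involved in at most two terms. The signs in (b) give $\mu_k>0$. Smoothing only multiplies exponentials by positive constants, so $c$ is of type (T3).

*Case (c).* The functions $e^{-a_k^2/2}$ are linearly independent when the $a_k$ are nonconstant and distinct up to sign. The same argument gives
$$G=\ell+\sum_k\mu_k|a_k|_1,\qquad\mu_k\neq0 .$$
By comparison with (c), each agent is involved in one or two of the $a_k$. In the latter case, the two numbers $|\mu_k\partial_ia_k|$ agree and $\partial_i\ell=0$.

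No two gradients $\nabla a_k,\nabla a_l$ are parallel. If they were, every agent $i$ involved in $a_k$ would be involved in exactly these two terms, so $G_i$ would be a function of $a_k$. Those agents would all have $Hb_i$ parallel to $\nabla a_k$, and they would have no other neighbors. They would then form a block of dimension one.

Now go to infinity along a generic line in $\{a_k=0\}$. The Hessian of $G$ tends to a positive multiple of $\mu_k\nabla a_k\nabla a_k^\top$, so $\mu_k>0$.

Apply Lemma 1 to a generic second derivative of $G$. It gives $(v^\top\nabla a_k)^2\le v^\top\Sigma^{-1}v$ for all $v$. Hence
$$\sigma_k^2:=1-\nabla a_k^\top\Sigma\nabla a_k\ge0 .$$
The smoothing of $\ell+\sum_k|\mu_ka_k|_{\mu_k\sigma_k}$ is $G$, so this function equals $c$. It is of type (T4). ∎

## Appendix B. Proof of Lemma 5

Rescale the two columns so that $H_{ii}=H_{jj}=1$, and put $h=H_{ij}$. Then $0<|h|<1$. Write
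$$u=m+u_1b_i+u_2b_j+v,\qquad s_1=u_1+hu_2,\qquad s_2=hu_1+u_2,$$
with $v$ $H$-orthogonal to $b_i$ and $b_j$. Then $Z_i=\{s_1=0\}$ and $Z_j=\{s_2=0\}$. With $\rho=\partial_i\partial_jG$, Lemma 2 gives
$$G_i(u_1,u_2,v)=\int_{-u_1/h}^{u_2}\rho(u_1,\tau,v)\,d\tau.\tag{4}$$

**Step 1: reduction to one unknown function.** Near $m$, let $R=\log(\rho/h)$. Suppose $s_1^ks_2^lv^\alpha$ is a monomial of $R$ of degree at least three. Lemma 3(ii), applied to both agents, gives $l+|\alpha|\le k$ and $k+|\alpha|\le l$. So $k=l$ and $\alpha=0$. Therefore
$$R=Q(u)+r(s_1s_2/h),\qquad\deg Q\le2,\quad r(0)=r'(0)=0.\tag{5}$$
Put $r_k=r^{(k)}(0)$ and $P=\partial_j^2Q$.

**Step 2: a differential equation for $r$.** Move the covariance along $\Sigma+tb_jb_j^\top$, and follow each point of $Z_i$ in the direction $b_j$ as the hyperplane moves. Let $\kappa_k$ be the value of $\partial_j^kR$ at the moving point. By Lemma 3(ii), for $k\ge1$, $\kappa_k$ is a polynomial of degree at most $k$ in the starting point. The same holds for its $t$-derivatives.

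Differentiating $G_i=0$ shows that the point moves with speed $-\kappa_1/2$. By (3), $2\partial_tR=\partial_j^2R+(\partial_jR)^2$. Hence
$$2\dot\kappa_k=\partial_j^k\bigl[\partial_j^2R+(\partial_jR)^2\bigr]-\kappa_1\kappa_{k+1}.\tag{6}$$

At $t=0$, parametrize $Z_i$ by $(s_2,v)$ and write $\kappa_1=-\gamma s_2+\eta(v)$, with $\eta$ affine. At displacement $\tau b_j$ from this point, (5) reads
$$R=R|_{\tau=0}+\kappa_1\tau+\tfrac12P\tau^2+r(\theta),\qquad\theta=\tau s_2+\tau^2.\tag{7}$$
By (6), $2\dot\kappa_k$ is the $k$th $\tau$-derivative at $0$ of
$$P+2r'+(s_2^2+4\theta)(r''+r'^2)+(\kappa_1+2P\tau)(s_2+2\tau)r'+P\tau(\kappa_1+P\tau),$$
where $r'$ and $r''$ are evaluated at $\theta$. This expression, minus its value at $\tau=0$, must therefore be $\tau$-tame. Removing the terms that are visibly tame leaves
$$s_2^2\,(r''+r'^2-\gamma r'-r_2)+s_2\,\eta(v)\,r' .$$
If this is nonzero, let $\theta^k$ be the lowest power of $\theta$ in it. Its coefficient of $\tau^k$ is then a nonzero polynomial divisible by $s_2^{k+1}$, contradicting tameness. Thus
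$$r''+r'^2=\gamma r'+r_2,\qquad\eta\,r'\equiv0.\tag{8}$$

In particular, $f=e^r$ solves $f''=\gamma f'+r_2f$ with $f(0)=1$ and $f'(0)=0$. So $f$ is entire, and by analyticity $\rho=he^Qf(s_1s_2/h)$ on all of $\mathbb R^d$.

**Step 3: the case $r_2\neq0$.** Now (8) gives $\eta=0$, $r_3=\gamma r_2$ and $r_4=\gamma^2r_2-2r_2^2$. From (7),
$$\begin{aligned}
\kappa_1&=-\gamma s_2,&\kappa_2&=P+r_2s_2^2,\qquad\kappa_3=6r_2s_2+r_3s_2^3,\\
\kappa_4&=12r_2+12r_3s_2^2+r_4s_2^4,&\kappa_5&=60r_3s_2+20r_4s_2^3+r_5s_2^5 .
\end{aligned}$$
From (6),
$$2\dot\kappa_1=\kappa_3+\kappa_1\kappa_2,\qquad2\dot\kappa_2=\kappa_4+\kappa_1\kappa_3+2\kappa_2^2,\qquad2\dot\kappa_3=\kappa_5+\kappa_1\kappa_4+6\kappa_2\kappa_3 .$$
Consequently,
$$4\ddot\kappa_1=\kappa_5+7\kappa_2\kappa_3+2\kappa_1\kappa_4+3\kappa_1\kappa_2^2+\kappa_1^2\kappa_3 .$$
The left side is affine. The coefficient of $s_2^3$ on the right is $r_2(2\gamma^2+2r_2+\gamma P)$, so this number is zero. Hence $\gamma\ne0$ and $P+\gamma=-(\gamma^2+2r_2)/\gamma$.

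Exchanging $i$ and $j$ leaves $r$ unchanged, and therefore also $\gamma$ and $P$. We obtain
$$\partial_jQ=-\gamma s_2+\frac{P+\gamma}hs_1,\qquad\partial_iQ=-\gamma s_1+\frac{P+\gamma}hs_2 .$$

Let $\lambda_\pm$ be the roots of $\lambda^2=\gamma\lambda+r_2$. Both are nonzero. Put $\delta=(\lambda_+-\lambda_-)/\gamma$ and $Q_\pm=Q+\lambda_\pm s_1s_2/h$. Using $\gamma^2+2r_2=\lambda_+^2+\lambda_-^2$, we find
$$\partial_jQ_\pm=-\lambda_\mp\Bigl(s_2\mp\frac\delta hs_1\Bigr),\qquad\partial_iQ_\pm=-\lambda_\mp\Bigl(s_1\mp\frac\delta hs_2\Bigr).\tag{9}$$
The Hessian $M_\pm$ of $Q_\pm$ in $(u_1,u_2)$ therefore has determinant
$$\lambda_\mp^2(1-h^2)(1-\delta^2/h^2).$$
If $\delta\neq0$, then $\rho$ is a combination of $e^{Q_+}$ and $e^{Q_-}$ with nonzero coefficients. If $\delta=0$, it is a polynomial times $e^{Q_+}$.

Suppose $\delta^2\ne h^2$, so that both $M_\pm$ are nonsingular. Lemma 1 gives $\operatorname{Re}M_\pm\le0$. If a real vector lies in the kernel of $\operatorname{Re}M_\pm$, then scaling it in Lemma 1 shows that it also lies in the kernel of $\operatorname{Im}M_\pm$. So $\operatorname{Re}M_\pm<0$, and $\rho$ has Gaussian decay on the plane $v=0$. By (4), $G_i(u_1,0,0)\to0$ as $u_1\to\infty$. This is impossible, because that function vanishes at $0$ and is strictly increasing.

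Hence $\delta^2=h^2$. Label the roots so that $\delta=h$. Then $\lambda_\pm=\gamma(1\pm h)/2$, and (9) gives
$$Q_\pm=Q_0(v)-\tfrac\gamma4(s_1\mp s_2)^2,\qquad\rho=\tfrac12\bigl[(1+h)e^{Q_-}-(1-h)e^{Q_+}\bigr].$$
Lemma 1 gives $\gamma>0$. By (4),
$$G_i=\tfrac12e^{Q_0(v)}\int_{s_2-s_1}^{s_2+s_1}e^{-\gamma\tau^2/4}\,d\tau .$$
This has the form
$$G_i=e^{q(v)}[\Phi(a)-\Phi(a')],\qquad a,a'\text{ affine}.\tag{10}$$

For a finite convex function, the limits of the slope $G_i(u+\tau b_i)$ as $\tau\to\pm\infty$ do not depend on $u$. In (10), their difference is $e^{q(v)}(\operatorname{sign}\partial_ia-\operatorname{sign}\partial_ia')$, and this difference is positive. So $q$ is constant. Thus (10) always implies (c).

**Step 4: the case $r_2=0$.** Now (8) gives $r\equiv0$. So $\rho=he^Q$, and $Q$ is concave by Lemma 1. In particular, if $P=0$, then $\partial_jQ$ is a constant $\beta$. There are three subcases.

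*Subcase $P<0$.* Complete the square in $u_2$. By (4),
$$G_i=e^{q(u_1,v)}[\Phi(a)-\Phi(a')],$$
where $q$ is concave, $a$ depends on $u_2$, and $a'$ does not. Let $u_2\to\pm\infty$. Since $G_i$ increases in $u_1$, the function $e^q(1-\Phi(a'))$ is nondecreasing in $u_1$, and $e^q\Phi(a')$ is nonincreasing. Thus $q(\cdot,v)$ is bounded below on $\mathbb R$. Being concave, it is constant. This gives (10), and hence (c).

*Subcase $P=0$, $\beta=0$.* Here $G_i=s_1e^Q$, so $1+s_1\partial_iQ>0$ everywhere. Varying $u_2$ shows that $\partial_iQ=0$. Hence $Q=Q(v)$, and
$$\tau^{-2}G(\tau u_1,0,v)\to\tfrac12u_1^2e^{Q(v)}\qquad(\tau\to\infty).$$
The limit is convex. Along any line in $v$, its Hessian determinant is $\frac12u_1^2e^{2Q}(Q''-Q'^2)$. Since $Q''\le0$, we get $Q'=0$. This is (a).

*Subcase $P=0$, $\beta\ne0$.* By (4),
$$G_i=\frac h\beta\bigl(e^Q-e^{Q-\beta s_1/h}\bigr)=e^a-e^{a'},$$
where $a,a'$ are concave polynomials of degree at most two and $a-a'$ is a nonzero multiple of $s_1$. As $u_2$ varies, $e^{a-a'}$ ranges over $(0,\infty)$, while $\partial_ia$ and $\partial_ia'$ stay fixed. So $\partial_iG_i>0$ forces $\partial_ia\ge0\ge\partial_ia'$ everywhere. These derivatives are affine, so they are constant, and they are not both zero.

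If $\alpha=\partial_ia>0$, then $e^{-\alpha\tau}G(u+\tau b_i)\to e^{a(u)}/\alpha$ as $\tau\to\infty$. So $e^a$ is convex, which forces the concave polynomial $a$ to be affine. Then $a'$ is affine too. If instead $\partial_ia'<0$, argue in the same way with $\tau\to-\infty$. This is (b). ∎

## Appendix C. Proof of Theorem 2

We use the following standard facts [18], [23].

- **Moment equivalence.** For centered Gaussian vectors in a normed space, the norms $\|\cdot\|_p$, $1\le p<\infty$, are equivalent, with constants depending only on $p$.
- **Poincaré inequality.** A $\sigma$-Lipschitz function of $\omega$ has variance at most $\sigma^2$.
- **Hermite expansion.** The degree-$k$ Hermite component $g_k$ of a scalar function $g$ satisfies $\omega^\top\nabla g_k=kg_k+\Delta g_k$. For $p\ge2$, it satisfies $\|g_k\|_p\le(p-1)^{k/2}\|g_k\|_2$.
- **Mehler's formula.** For $0<\nu<1$, $\sum_k\nu^kg_k(\omega)=\mathbb E_{\omega'}\,g(\nu\omega+\sqrt{1-\nu^2}\,\omega')$.

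### A. The upper bound

Write $x=A_0\omega$ and $y_i=A_i\omega$, and let $\Lambda_0=WLA_0$. Linear strategies have errors $\Lambda\omega$, where $\Lambda$ ranges over the affine space
$$\mathcal A=\Bigl\{\Lambda_0-\sum_ib_iF_iA_i\Bigr\}.$$
Let $J=\min_{\Lambda\in\mathcal A}\|\Lambda\omega\|_2$. We may assume $J>0$. By the Hahn–Banach theorem, there is a matrix $\Gamma$ such that
$$\langle\Gamma,\Lambda\rangle\le\|\Lambda\omega\|_2\quad\text{for all }\Lambda,\tag{11}$$
and $\langle\Gamma,\Lambda\rangle=J$ on $\mathcal A$. In particular, $A_i\Gamma^\top b_i=0$ for every $i$. Define
$$g(\omega)=\|\Gamma\omega\|_*,\qquad M=\|g\|_2,\qquad\sigma=\max_{\|\xi\|\le1}|\Gamma^\top\xi|.\tag{12}$$
Then $\|\Gamma\theta\|_*\le\sigma|\theta|$, so $g$ is $\sigma$-Lipschitz. Also $\sigma\le M$, because $g\ge|\xi^\top\Gamma\omega|$ whenever $\|\xi\|\le1$.

Let $\phi(\omega)$ be a measurable subgradient of $\|\cdot\|_*$ at $\Gamma\omega$. Then $\|\phi\|\le1$, $\phi^\top\Gamma\omega=g$, and $\Gamma^\top\phi=\nabla g$ almost everywhere. Applying (11) to $\Lambda_f$ with $f=g\phi$ gives
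$$M^2=\langle\Gamma,\Lambda_f\rangle\le K(X)M .$$
So $M\le K(X)$.

Set
$$\psi=\Bigl(1-\frac g{2M}\Bigr)_+,\qquad\lambda=\Gamma(\psi\,\omega-\nabla\psi).$$
Then $\mathbb E\psi\ge\frac12$ and
$$\|\lambda\|_*\le g\psi+\frac{\sigma^2}{2M}\le M .$$

The measurement $y_i$ is constant on lines parallel to $\Gamma^\top b_i$. Gaussian integration by parts along these lines gives $\mathbb E[b_i^\top\lambda\mid y_i]=0$. Hence, for every strategy,
$$\mathbb E[\lambda^\top\zeta]=\mathbb E[\lambda^\top\Lambda_0\omega]=\langle\Gamma,\Lambda_0\rangle\,\mathbb E\psi\ge J/2 .$$
Thus $J\le2M\|\zeta\|_1$, which proves part 1. Monotonicity of $L^p$ norms and moment equivalence give the upper bound in part 2.

### B. Realizing a vector field as a team error

For a polynomial map $\zeta:\mathbb R^m\to\mathbb R^d$, put $\operatorname{div}_\Gamma\zeta=\operatorname{div}(\Gamma^\top\zeta)$.

**Lemma 6.** *Let $\Gamma\in\mathbb R^{d\times m}$ have rank $m$, and let $\zeta$ be a polynomial map with $\operatorname{div}_\Gamma\zeta$ equal to a constant $\kappa$. Then there is an instance of Problem 1 in which some strategy has error $\zeta(\omega)$, while every affine strategy has error $\Lambda\omega+\mathrm{const}$ with $\langle\Gamma,\Lambda\rangle=\kappa$.*

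*Proof.* Every polynomial is a finite sum of ridge polynomials $\varphi(k^\top\omega)$. We claim that every divergence-free polynomial field $V$ on $\mathbb R^m$ is a finite sum of *shears* $a\,\varphi(k^\top\omega)$ with $a^\top k=0$.

Let $\mathbf e_l$ be the coordinate vectors and $D_l=\partial/\partial\omega_l$. For $l\ge2$, choose polynomials $T_l$ with $D_1T_l=V_l$. Expanding $T_l$ in ridge polynomials writes $\mathbf e_lD_1T_l-\mathbf e_1D_lT_l$ as a sum of shears. Subtracting these fields from $V$ leaves $\mathbf e_1$ times a polynomial that does not depend on $\omega_1$. This is also a sum of shears, which proves the claim.

Choose $\Lambda_0$ with $\langle\Gamma,\Lambda_0\rangle=\kappa$. Apply the claim to $\Gamma^\top(\Lambda_0\omega-\zeta)$, and lift the shears by a right inverse of $\Gamma^\top$. The remaining part of $\Lambda_0\omega-\zeta$ takes values in $\ker\Gamma^\top$, and we expand it in ridge polynomials. The result is
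$$\Lambda_0\omega-\zeta(\omega)=\sum_ib_i\,\varphi_i(k_i^\top\omega),\qquad b_i^\top\Gamma k_i=0 .$$

Take $x=\omega$. Give agent $i$ the column $b_i$ and the measurement $y_i=k_i^\top\omega$. Add agents with no information until $W$ has rank $d$, and choose $L$ with $WL=\Lambda_0$. The rules $\varphi_i$, with the added agents reporting zero, produce $\zeta$. Affine rules change $\Lambda_0$ only by multiples of the matrices $b_ik_i^\top$, which are orthogonal to $\Gamma$. ∎

### C. The lower bound for $p\ge1$

We construct, for each $p\ge2$, a problem in which one strategy has $\|\zeta\|_p\le2+2p$, while every affine strategy has $\|\zeta\|_1\ge c\,K(X)/\sqrt p$. Here $c>0$ is universal. The case $p=2$ then covers $1\le p\le2$ as well.

Choose $f\neq0$ with $\|\Lambda_f\omega\|_2\ge\frac12K(X)\|f\|_2$. Choose $\Gamma$ satisfying (11) with equality at $\Lambda_f$, and define $g,M,\sigma,\phi$ as before. Since
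$$\|\Lambda_f\omega\|_2=\mathbb E[f^\top\Gamma\omega]\le M\|f\|_2,$$
we have $M\ge K(X)/2$.

Restricting $\omega$ to the row space of $\Gamma$ preserves (11) and (12), so we may assume that $\Gamma$ has full column rank. After a rotation, $\Gamma^\top\xi=\sigma\mathbf e_1$ for some $\xi$ with $\|\xi\|=1$.

The function $g$ is homogeneous of degree one, so $\omega^\top\nabla g=g$. Testing this identity against Hermite polynomials gives
$$\Delta g_{k+2}=(1-k)g_k .$$
Also, $\Gamma^\top\phi=\nabla g$ gives $\Gamma^\top\phi_k=\nabla g_{k+1}$.

Let $\nu=1/(2\sqrt p)$ and $\zeta^\circ=\sum_{k=0}^{q+1}\nu^k\phi_k$. As $q\to\infty$, this sum converges in $L^p$ to an average of values of $\phi$. So $\|\zeta^\circ\|_p\le2$ for large $q$. Moreover,
$$\operatorname{div}_\Gamma\zeta^\circ=\nu\,\mathbb Eg+\epsilon,\qquad\epsilon=\sum_{k=2}^q\nu^{k+1}(1-k)g_k .$$
The Poincaré inequality gives $\|g_k\|_2\le\sigma$ for $k\ge1$. Therefore
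$$\|\epsilon\|_p\le\sigma\sum_{k\ge2}(k-1)2^{-k}=\sigma .$$

We now remove this fluctuation. Let
$$I(\omega)=\int_0^{\omega_1}\epsilon(t,\omega_2,\dots,\omega_m)\,dt .$$
For $t\ge0$, the Gaussian tail beyond $t$ is at most twice the density at $t$. Integrating by parts on each half-line gives $\mathbb E|I|^p\le2p\,\mathbb E[|I|^{p-1}|\epsilon|]$. By Hölder's inequality, $\|I\|_p\le2p\sigma$. Thus $\zeta=\zeta^\circ-\xi I/\sigma$ is a polynomial map with
$$\operatorname{div}_\Gamma\zeta=\nu\,\mathbb Eg,\qquad\|\zeta\|_p\le2+2p .$$

Apply Lemma 6. By (11), every affine strategy in the resulting problem has $\|\Lambda\omega\|_2\ge\nu\,\mathbb Eg$. By symmetry and convexity, adding a constant to $\Lambda\omega$ does not decrease its expected norm. Moment equivalence, applied to $\Lambda\omega$ and to $\Gamma\omega$, now bounds the $L^1$ error of every affine strategy below by a universal multiple of $\nu M$. This proves part 2.

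### D. The case $p<1$

All norms on $\mathbb R^d$ are equivalent, so the choice of norm does not matter. Take $m=2$ and $\Gamma=[\mathbf e_1\ \mathbf e_2]$. For any polynomial $\varphi$, the map
$$\zeta(\omega)=\bigl(\varphi(\omega_1),\ (1-\varphi'(\omega_1))\,\omega_2,\ 0,\dots,0\bigr)$$
has $\operatorname{div}_\Gamma\zeta=1$. In the problem given by Lemma 6, every affine strategy has $\Lambda_{11}+\Lambda_{22}=1$. So one coordinate of its error is Gaussian with standard deviation at least $\frac12$. Its $L^p$ error is therefore bounded below, independently of $\varphi$.

Let $\varphi_\eta$ be a sawtooth of period $\eta\in(0,1)$ with $\varphi_\eta(0)=0$. Give it slope $1-1/\eta$ on one interval of length $\eta^2$ in each period, and slope $1$ elsewhere. Then $|\varphi_\eta|\le\eta$, and the exceptional intervals have Gaussian measure $O(\eta)$. Hence
$$\mathbb E|\varphi_\eta|^p+\mathbb E|1-\varphi_\eta'|^p=O(\eta^p+\eta^{1-p})\to0\qquad(\eta\to0).$$
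Hermite truncations approximate $\varphi_\eta$ and its derivative simultaneously in $L^2$. So $\|\zeta\|_p$ can be made arbitrarily small with polynomial $\varphi$. This proves part 3. ∎

## References

[1] M. Afshari and A. Mahajan, "Multi-agent estimation and filtering for minimizing team mean-squared error," *IEEE Trans. Signal Process.*, vol. 69, 2021; arXiv:1903.12018.

[2] S. Sherman, "Non-mean-square error criteria," *IRE Trans. Inf. Theory*, vol. 4, 1958.

[3] R. Radner, "Team decision problems," *Ann. Math. Statist.*, vol. 33, 1962.

[4] J. L. Speyer, S. I. Marcus, and J. C. Krainak, "A decentralized team decision problem with an exponential cost criterion," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[5] J. C. Krainak, J. L. Speyer, and S. I. Marcus, "Static team problems," Parts I and II, *IEEE Trans. Autom. Control*, vol. 27, 1982.

[6] A. Gattami, "Team decision problems with convex quadratic constraints," arXiv:1506.00777.

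[7] R. Wilson, "The theory of syndicates," *Econometrica*, vol. 36, 1968.

[8] A. Ambrus, W. Y. Gao, and P. Milán, "Informal risk sharing with local information," *Rev. Econ. Stud.*, vol. 89, 2022.

[9] G. Eppen and L. Schrage, "Centralized ordering policies in a multi-warehouse system with lead times and random demand," in *Multi-Level Production/Inventory Control Systems*, North-Holland, 1981.

[10] E. Akyol, K. Viswanatha, and K. Rose, "On conditions for linearity of optimal estimation," arXiv:1104.1217.

[11] L. P. Barnes, A. Dytso, J. Liu, and H. V. Poor, "$L^1$ estimation: On the optimality of linear estimators," arXiv:2309.09129; see also arXiv:2401.16701.

[12] A. A. Kulkarni, "Near-optimality of linear strategies for static teams with 'big' non-Gaussian noise," arXiv:1603.03160.

[13] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss," arXiv:1602.01355.

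[14] G. Pisier, "Sur les espaces de Banach $K$-convexes," *Séminaire d'Analyse Fonctionnelle*, 1979–1980.

[15] G. Pisier, "Holomorphic semi-groups and the geometry of Banach spaces," *Ann. of Math.*, vol. 115, 1982.

[16] J. Bourgain, "On martingales transforms in finite dimensional lattices with an appendix on the $K$-convexity constant," *Math. Nachr.*, vol. 119, 1984.

[17] S. Iyer, A. Rao, V. Reis, T. Rothvoss, and A. Yehudayoff, "An elementary exposition of Pisier's inequality," arXiv:2009.10754.

[18] T. Hytönen, J. van Neerven, M. Veraar, and L. Weis, *Analysis in Banach Spaces*, vol. II. Springer, 2017.

[19] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge Univ. Press, 1989.

[20] H. L. Van Trees, *Detection, Estimation, and Modulation Theory*, Part I. Wiley, 1968.

[21] G. Alberti, "A Lusin type theorem for gradients," *J. Funct. Anal.*, vol. 100, 1991.

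[22] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems—Part I," *IEEE Trans. Autom. Control*, vol. 17, 1972.

[23] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.
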